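\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\IW}{\operatorname{IW}}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fam}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assL}{Assumption (L)}
\newtheorem*{assB}{Assumption (B)}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bfseries A Cube-Root Barrier for Graph-Guided Bayesian Factor Analysis
under Gradually Decaying Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-guided Bayesian factor analysis adds communities of variables until an evidence lower
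bound decreases. Fan, Lin, Ye, and Chen derive a nearly parametric rate for this search under an
assumption meant to describe geometrically decaying bias. We show that, with their fixed
inverse-Wishart prior, no sequence of truths with bounded variances satisfies that assumption,
and we determine the actual rate. The setting is theirs: Gaussian data, non-random candidate
partitions, exact optimization, and relative Frobenius error. Suppose that the variances are
bounded, that the bias starts at a positive level and falls by at most a constant factor per
community, and that there are $\exp\{o(n^{1/3})\}$ candidates with $o(n^{1/6})$ communities each.
Then every fitted candidate has error at least of order $n^{-1/3}$, so no selection rule does
better. Exact posteriors obey the same bound. For regular geometric decay, with bounded
eigenvalues and community sizes, polynomially many variables and candidates, and paths of
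logarithmic length, the worst-case error of the search is of exact order
$n^{-1/3}\sqrt{\log n}$. In an example modeled on the original simulations we find the leading
constant and show that half of the selected factor variances are estimated at a common value
set by the prior. The minimax rate on the same class is $n^{-1/2}\log n$, and the search attains
it when the prior scale is lowered to $(\log^3n/n)^{1/2}$.
\end{abstract}

\section{Introduction}

In a large omics or imaging panel, a few groups of variables may be strongly correlated while
many others are correlated only weakly. A factor model with one factor per group must then
decide where to cut a sequence of weakening signals. The exploratory step of graph-guided
Bayesian factor analysis (gg-BFA), proposed by \citet{fan2026}, hereafter FLYC, makes this
decision by a forward search. It places an inverse-Wishart prior on the factor covariance,
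adds one community at a time, and stops when the evidence lower bound (ELBO) falls.

The stopping rule comes from \citet{ohn2026}, who build on the adaptive variational Bayes
method of \citet{ohn2024}. FLYC analyze it in two cases. When a candidate partition is exact,
a superfluous community requires a nearly singular factor covariance. The prior charges at
least of order $n^{1/3}$ for it, and the search stops. When no candidate is exact but the bias
decays geometrically, they obtain the covariance rate $(\log^3n/n)^{1/2}$. This second result,
their Corollary~B.17, rests on their Assumption~(G), which is a condition on bounds for the
ELBO and is not verified for any covariance matrix. We ask what the search achieves when the
condition is placed on the bias itself.

Inverse-gamma and inverse-Wishart priors are known to distort small variances
\citep{gelman2006,alvarez2014}. In model selection they act as non-local priors in the sense of
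\citet{johnson2010}. The closest earlier analysis is that of \citet{rossell2017}. They show that
inverse-moment priors estimate a zero coefficient at the slow rate $n^{-1/4}$ within an
overfitted model, but that averaging over models removes this error at a fixed truth. In the
other direction, consistent selection is known to raise the worst-case risk near a submodel
\citep{yang2005,leeb2008}, and lower bounds on posterior contraction for a given prior have
been developed by \citet{castillo2008}, among others. These results do not say whether a search
over a growing number of non-nested partitions can avoid the slow rate.

This paper makes four contributions, under the conditions listed in
Section~\ref{sec:assumptions}. First, we prove a lower bound of order $n^{-1/3}$ that holds for
\emph{each} truth with bounded variances and gradually decaying bias, and for all candidates
simultaneously. In this regime, choosing among models cannot remove the slow rate. Second, we
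show that Assumption~(G) forces some variance to grow almost as fast as $\sqrt n$. Third, for
regular geometric decay we find the worst-case rate of the search, and in an example its leading
constant and stopping point. Finally, we find the minimax rate on that class and attain it by
changing one hyperparameter. The resulting rate is faster by $\sqrt{\log n}$ than the one
derived from~(G). The theorems of FLYC for exact models are not affected.

Section~\ref{sec:methods} defines the search and the assumptions, Section~\ref{sec:results}
states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in
the appendices.

\section{Methods}\label{sec:methods}

\subsection{The selection model and the search}

\paragraph{Data and loss.}
We observe independent $x_1,\ldots,x_n\sim\mathcal N_p(0,\Omega_*)$ and put
$S=n^{-1}\sum_ix_ix_i^\top$. Both $p$ and $\Omega_*\succ0$ may change with $n$. Define
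\[
\err(\Sigma,\Omega)=\Vert\Sigma^{-1/2}\Omega\,\Sigma^{-1/2}-I\Vert_F,\qquad
\ell(\Sigma,\Omega)=\tr(\Omega^{-1}\Sigma)-p+\log|\Omega|-\log|\Sigma| .
\]
The second quantity is twice the Kullback--Leibler divergence from $\mathcal N(0,\Sigma)$ to
$\mathcal N(0,\Omega)$. We omit the first argument when it is $\Omega_*$, so that $\err(\Omega)$
is the loss used by FLYC. The empirical version of $\ell(\Omega)$ is
\[
L(\Omega)=\log|\Omega|-\log|\Omega_*|+\tr\{(\Omega^{-1}-\Omega_*^{-1})S\}.
\]

\paragraph{Models.}
A partition $\rho$ has $K$ disjoint communities of sizes $b_1,\ldots,b_K\ge2$ and a background
of $b_0$ variables. With $\theta=(\Phi,v)$, $\Phi\succ0$, and $v_h>0$, its covariance is
\[
\Omega_\rho(\theta)=A\Phi A^\top+D .
\]
Here $A$ is the $p\times K$ membership matrix and $D$ is diagonal with entry $v_h$ on block $h$.
An empty background has no parameter and is left out of sums over blocks. We write
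$d_K=(K+1)(K+2)/2$. The candidates with $K$ communities form a non-random, non-empty family
$\Fam_K$ for $0\le K\le M$, and $\Fam=\bigcup_K\Fam_K$. They need not be nested. The bias with
$K$ communities is
\[
m_K=\min_{\rho\in\Fam_K}\inf_\theta\ell\{\Omega_\rho(\theta)\}.
\]

\paragraph{Prior and variational family.}
Let $\alpha\in(0,1]$ be the learning rate and $N=\alpha n$. Under the prior $\Pi_\rho$,
$\Phi\sim\IW_K(K+2,cI)$ and $v_h\sim\IG(2,1/2)$ are independent. FLYC take $c=1/2$. Their
variational family consists of the laws
\[
Q=\IW_K(K+2+N,\Psi)\otimes\bigotimes_h\IG(a_h,\beta_h),\qquad a_h=2+Nb_h/2,
\]
with $\Psi$ and $\beta_h$ free. The variational posterior $\widehat Q_\rho$ minimizes
\[
F(\rho,Q)=N\,\E_QL\{\Omega_\rho(\theta)\}+2\KL(Q,\Pi_\rho),
\]
which is $-2$ times the ELBO up to a term common to all models. Like FLYC, we assume that the
minimum $F(\rho)$ is attained. The covariance estimate is
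$\widehat\Omega_\rho=\E_{\widehat Q_\rho}\Omega_\rho(\theta)$. The exact fractional posterior
$\Pi_\rho(\cdot\mid X)$ is proportional to $e^{-NL/2}\,\Pi_\rho$.

\paragraph{Search.}
Let $F_K=\min_{\rho\in\Fam_K}F(\rho)$. The search returns the first $\widehat K$ with
$F_{\widehat K+1}>F_{\widehat K}$, or $\widehat K=M$ if there is none. We write $\widehat Q$,
$\widehat\Omega$, and $\widehat\Phi=\E_{\widehat Q}\Phi$ for the fit of the best partition of
that size. This is Algorithm~1 of FLYC.

\subsection{Assumptions}\label{sec:assumptions}

Throughout, $B\ge2$ and $\gamma>0$ do not depend on $n$.

\begin{assL}[Gradual decay]
$\max_j(\Omega_*)_{jj}\le B$, $m_0\ge1/B$, and $m_K\ge m_{K-1}/B$ for $1\le K\le M$.
\end{assL}

This is the assumption for the lower bound. It covers any correlation matrix with
$m_K\asymp e^{-\gamma K}$ or $m_K\asymp(K+1)^{-\gamma}$, and it does not restrict $p$ or the
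eigenvalues of $\Omega_*$. It excludes exact models, whose bias drops to zero in one step.
The upper bound needs more.

\begin{assB}[Regular geometric decay]
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $B^{-1}e^{-\gamma K}\le m_K\le Be^{-\gamma K}$ for $0\le K\le M$, and
$m_K\le(1-1/B)m_{K-1}$ for $1\le K\le M$.
\item The eigenvalues of $\Omega_*$ lie in $[1/B,B]$, and no candidate community has more than
$B$ variables.
\item $p\le n^B$, $|\Fam|\le n^B$, and $(2/\gamma)\log n\le M\le B\log n$.
\end{enumerate}
\end{assB}

The second inequality in (i) rules out a plateau of the bias, at which a search that looks only
one step ahead could stop. Assumption~(B) implies (L) with a larger constant. Neither assumption
involves the prior.

\section{Theoretical limits}\label{sec:results}

\subsection{A lower bound for every selection rule}

\begin{theorem}[Cube-root barrier]\label{thm:lower}
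Assume (L). Let $b_{\min}\ge2$ be a lower bound on the sizes of all candidate communities, and let
\[
\varepsilon_n=\Bigl(\frac{c\,b_{\min}}{\alpha n}\Bigr)^{1/3},
\]
where $c$, $\alpha$, and $b_{\min}$ may depend on $n$. Suppose that $\varepsilon_n\le1$ and
$M^2+\log(n|\Fam|)=o(N\varepsilon_n^2)$. Put $\eta=10^{-4}B^{-3/2}$. For large $n$, with
probability at least $1-1/n$, every $\rho\in\Fam$ satisfies
\[
\err(\widehat\Omega_\rho)>\eta\varepsilon_n,\qquad
\widehat Q_\rho(\err\le\eta\varepsilon_n/2)\le\frac{Cd_M}{N\varepsilon_n^2},\qquad
\Pi_\rho(\err\le\eta\varepsilon_n\mid X)\le5^Me^{-N\varepsilon_n^2},
\]
where $C$ depends only on $B$. The last two bounds tend to zero.
\end{theorem}

For fixed $c$ and $\alpha$ we may take $b_{\min}=2$. The conditions then read $M=o(n^{1/6})$ and
$\log|\Fam|=o(n^{1/3})$, and the bound is of order $n^{-1/3}$. It applies to the forward search,
to exhaustive maximization of the ELBO, and to an oracle that picks the partition knowing
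$\Omega_*$. It also bounds the contraction rate of every mixture of these posteriors, which
includes hierarchical Bayes and the aggregates of \citet{ohn2024} and \citet{ohn2026}.

The reason is that under (L) an accurate model with $K$ communities is always accompanied by a
comparably accurate model with $K-1$. We show that the factor covariance of the larger model must
then be nearly singular, even if the two partitions are unrelated. The prior rewards moving away
from such a point by more than the likelihood objects.

\subsection{The assumption behind the nearly parametric rate}

Assumption~(G) of FLYC bounds an upper curve, which is the sum of an expected bias, a divergence
from the prior, and a non-negative fluctuation term. In our notation it implies that
$M\ge(2/\gamma)\log n$ and that, for a constant $C_0$ and every $K\le M$, some $\rho\in\Fam_K$
and some distribution $Q$ satisfy
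\begin{equation}\label{eq:G}
N\,\E_Q\ell\{\Omega_\rho(\theta)\}+2\KL(Q,\Pi_\rho)\le C_0\bigl(ne^{-\gamma K}+d_K\log n\bigr).
\end{equation}

\begin{theorem}[Assumption (G) excludes bounded variances]\label{thm:G}
Fix $\alpha$, and suppose that $M\ge(2/\gamma)\log n$ and \eqref{eq:G} holds as above, for
arbitrary priors $\Pi_\rho$. Let $\sigma^2=\max_j(\Omega_*)_{jj}$. For large $n$, some candidate
with $\lfloor(2/\gamma)\log n\rfloor$ communities satisfies
\[
\Pi_\rho\bigl\{\lambda_{\min}(\Phi)\le C\sigma^2(\log^3n/n)^{1/2}\bigr\}\ge e^{-C\log^3n},
\]
where $C$ depends only on $\alpha$, $\gamma$, and $C_0$. For the inverse-Wishart prior, this
forces
\[
\sigma^2\ge\frac{c\sqrt n}{C(\log n)^{9/2}} .
\]
\end{theorem}

With $c$ fixed, Corollary~B.17 of FLYC therefore applies to no sequence of correlation matrices.
The scarcity of prior mass near singular matrices, which stops their search in the exact case,
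is incompatible with (G).

\subsection{The rate of the search}

From now on $\alpha$ is fixed, and we write $f=\{c/(\alpha n)\}^{1/3}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (B), and let $(\log^3n/n)^{1/2}\le c\le1$. There are constants $C$ and $n_0$, depending
only on $B$, $\gamma$, and $\alpha$, such that for $n\ge n_0$, with probability at least $1-1/n$,
\[
m_{\widehat K}\le Cf^2\log n,\qquad\err(\widehat\Omega)\le Cf\sqrt{\log n}.
\]
On the same event, $\widehat Q(\err>A_nf\sqrt{\log n})\to0$ for every $A_n\to\infty$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $\sqrt{\log n}$. The next example
shows that both ends of this range occur.

\begin{example}[Geometrically weakening communities]\label{ex:geom}
Fix $b\ge2$, $\phi>0$, and $r\in[0,1)$, and let $M=\lceil(2/\gamma)\log n\rceil$. The truth has
$M+1$ communities of size $b$, at most $n$ background variables, and unit residual variances.
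Factor $h$ has variance $\phi_h=\phi e^{-\gamma h}$, and all factor correlations equal $r$. For
$K\le M$, the only member of $\Fam_K$ consists of the first $K$ true communities. With $b=10$,
$e^{-\gamma}=0.8$, and $r=0.2$, this is design S2 of FLYC with a growing number of communities.
\end{example}

\begin{theorem}[Exact behavior in the example]\label{thm:exact}
In Example~\ref{ex:geom}, Assumption (B) holds for a large enough $B$, with decay rate $\gamma$
if $r>0$ and $2\gamma$ if $r=0$. Fix $c\in(0,1]$. For large $n$, the following hold with
probability at least $1-1/n$.
\begin{enumerate}[label=(\alph*)]
\item If $r>0$, then
\[
\widehat K=\{1+o(1)\}\frac{2\log n}{3\gamma},\qquad
\err(\widehat\Omega)^2=\{1+o(1)\}\,\{b(b-1)\}^{1/3}
\Bigl(\frac c{\alpha n}\Bigr)^{2/3}\frac{\log n}{3\gamma}.
\]
Moreover, with $K_1=\lceil\gamma^{-1}\log(1/f)\rceil\sim\widehat K/2$ and
$t=[c/\{\alpha nb(b-1)\}]^{1/3}$,
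\[
\frac1{\widehat K-K_1}\sum_{h=K_1+1}^{\widehat K}
\Bigl(\frac{\widehat\Phi_{hh}}t-1\Bigr)^2=o(1).
\]
\item If $r=0$, then $\err(\widehat\Omega)\asymp n^{-1/3}$.
\end{enumerate}
\end{theorem}

In part (a), a weak factor is worth including because of its covariances with the strong factors.
Including it gains about $n\phi_h$ and costs about $n^{1/3}$, so the search continues until
$\phi_h=n^{-2/3+o(1)}$. The true variances in the second half of the selected factors thus range
from about $n^{-1/3}$ down to $n^{-2/3}$. Nearly all of them are estimated by the same value $t$,
which does not depend on $\phi$, $\gamma$, or $r$.

\subsection{The minimax rate}

\begin{theorem}[Minimax rate and its attainment]\label{thm:minimax}
Fix $\gamma$ and a large enough $B$. Take the variables and candidates of Example~\ref{ex:geom},
and let $\mathcal C_n$ be the set of all $\Omega_*$ satisfying (B). There is a constant
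$\zeta>0$ such that, for large $n$,
\[
\inf_{\widetilde\Omega}\sup_{\Omega_*\in\mathcal C_n}
P\bigl\{\err(\widetilde\Omega)\ge\zeta n^{-1/2}\log n\bigr\}\ge\tfrac12,
\]
where the infimum is over all estimators. Conversely, for any truth and candidates satisfying
(B), the search with $c=(\log^3n/n)^{1/2}$ has $\err(\widehat\Omega)\le Cn^{-1/2}\log n$ with
probability at least $1-1/n$ for large $n$.
\end{theorem}

Letting a prior scale depend on $n$ is a familiar remedy in nonparametric problems
\citep{vaart2007}. Here the scale does not depend on $\gamma$ or $B$, and the variational family
and the stopping rule stay as they are.

\section{Discussion}\label{sec:discussion}

Under regular geometric decay, the exploratory step of gg-BFA with a fixed prior scale has error
between $n^{-1/3}$ and $n^{-1/3}\sqrt{\log n}$, and both orders occur. The loss relative to the
minimax rate is $n^{1/6}$ up to logarithms. Theorem~\ref{thm:lower} attributes it to the prior,
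since it persists without early stopping and without the variational approximation. The same
theorem shows that a nearly parametric rate requires $c$ to be at most $n^{-1/2}$ up to
logarithms, so the power of $n$ in the scale of Theorem~\ref{thm:minimax} cannot be raised.

The simulations of FLYC would not be expected to reveal the difference. At $n=1000$, the log--log
slopes of $(\log^3n/n)^{1/2}$ and $n^{-1/3}\sqrt{\log n}$ are $-0.28$ and $-0.26$. Our results
are asymptotic and do not recommend a value of $c$ at such sample sizes.

Several questions remain. We have not treated sample standardization, candidates generated from
the data, or the confirmatory step. For mixtures over partitions, Theorem~\ref{thm:lower} bounds
the contraction of the mixture but not the error of its mean. We have also not determined the
minimax constant, or studied exact recovery of a true partition under the smaller prior scale.

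\appendix

\paragraph{Appendix guide.}
Appendix~\ref{app:lemmas} contains four lemmas. Appendix~\ref{app:proofs} proves the theorems in
the order in which they were stated. The constant $C$ may change from line to line.

\section{Lemmas}\label{app:lemmas}

For a model $\Omega=A\Phi A^\top+D$ with $K\ge1$, we write
\[
G=A\Phi A^\top,\qquad V=(A^\top D^{-1}A)^{-1}=\diag(v_h/b_h)_{h=1}^K,\qquad
s(\theta)=\lambda_{\min}(V^{-1/2}\Phi V^{-1/2}).
\]
Thus $s(\theta)$ is the smallest signal-to-noise ratio among the factor directions.

\subsection{Divergences and sampling error}

\begin{lemma}[Divergence and error]\label{lem:div}
Let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$, and write
$\ell=\ell(\Sigma,\Omega)$ and $\err=\err(\Sigma,\Omega)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\err\le1/2$, then $\ell\le2\err^2$. If $\ell\le1/16$, then $\err^2\le5\ell$.
\item A bound on $\ell$ confines the $\mu_i$ to a compact subset of $(0,\infty)$. On any such
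set, $\ell\asymp\err^2$. Also $\ell/\err^2\to1/2$ as either quantity tends to zero.
\item $\Vert\Sigma^{1/2}\Omega^{-1}\Sigma^{1/2}-I\Vert_F\le2\sqrt\ell+4\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\err^2=\sum_i(\mu_i-1)^2$ and $\ell=\sum_ig(\mu_i)$, where
$g(\mu)=\int_1^\mu(x-1)x^{-2}dx$. This gives (b). On $[1/2,3/2]$ we have
$\frac29(\mu-1)^2\le g(\mu)\le2(\mu-1)^2$, and outside this interval $g>1/16$. This gives (a).
Part (c) is Lemma~D.3 of FLYC. It follows from $g(\mu)\ge\min(\beta^2,|\beta|)/4$ with
$\beta=1/\mu-1$.
\end{proof}

\begin{lemma}[Uniform sampling error]\label{lem:noise}
Let $u=M^2+\log(n|\Fam|)\le n$ and $\xi=C\sqrt{u/n}$, for a suitable absolute constant $C$. On an
event $\mathfrak E$ of probability at least $1-1/n$, every covariance $\Omega$ of every candidate
satisfies
\[
|L(\Omega)-\ell(\Omega)|\le\xi\bigl\{2\sqrt{\ell(\Omega)}+4\ell(\Omega)\bigr\}.
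\]
\end{lemma}

\begin{proof}
We have $L-\ell=\tr(WZ)$, where $W=\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2}-I$ and
$Z=\Omega_*^{-1/2}S\Omega_*^{-1/2}-I$. By the Woodbury identity,
$\Omega^{-1}=D^{-1}-ATA^\top$ for a symmetric $K\times K$ matrix $T$. For each partition, $W$
therefore lies in a fixed linear space of dimension at most $d_M+1$. The unit sphere of this
space has a $1/2$-net with at most $5^{d_M+1}$ points.

For symmetric $U$ with $\Vert U\Vert_F=1$,
\[
P\bigl\{\tr(UZ)>2\sqrt{2x/n}+2x/n\bigr\}\le2e^{-x}.
\]
This consequence of \citet[Lemma~1]{laurent2000} is Lemma~C.2 of FLYC. Take
$x=\log(2n|\Fam|5^{d_M+1})$ and a union bound over all nets. The norm of a linear functional is
at most twice its maximum over the net, so $|\tr(WZ)|\le\xi\Vert W\Vert_F$. Now apply
Lemma~\ref{lem:div}(c).
\end{proof}

\subsection{The ELBO as a penalized likelihood}

Define
\[
P(\theta)=c\tr\Phi^{-1}+(K+2)\log|\Phi/c|+\sum_h\bigl(4\log v_h+v_h^{-1}\bigr),\qquad
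J_\rho(\theta)=NL\{\Omega_\rho(\theta)\}+P(\theta).
\]
Each term of the sum is at least $-2$. The next lemma is deterministic and requires no lower
bound on the eigenvalues of $\Phi$, so it remains valid near singular factor covariances.

\begin{lemma}[Reduction of the ELBO]\label{lem:elbo}
Let $\rho$ have $K\le N-4$ communities, and let $\widehat\theta=\E_{\widehat Q_\rho}\theta$, so
that $\widehat\Omega_\rho=\Omega_\rho(\widehat\theta)$. For every data set,
\begin{gather}
J_\rho(\widehat\theta)-4d_K\le F(\rho)-\kappa_\rho\le\inf_\theta J_\rho(\theta)+2d_K,
\label{eq:sandwich}\\
\E_{\widehat Q_\rho}\ell\{\Omega_\rho(\theta),\widehat\Omega_\rho\}\le2d_K/N .
\label{eq:spread}
\end{gather}
Here $\kappa_\rho$ is non-random and, with an absolute implied constant,
\[
\kappa_\rho=\kappa_K+\sum_h\log a_h+O(d_K),\qquad
\kappa_K=\frac{K(K+1)}2\log N+2\sum_{j=3}^{K+2}\log\Gamma(j/2).
\]
\end{lemma}

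\begin{proof}
For $Q$ in the variational family, let $\bar\theta=(\E\Phi,\E v)$ be its arithmetic mean and
$\check\theta=((\E\Phi^{-1})^{-1},1/\E v^{-1})$ its harmonic mean. Let $\bar\Omega$ and
$\check\Omega$ be the corresponding covariances. Then
\begin{equation}\label{eq:means}
\bar\Phi=\Bigl(1+\frac{K+1}{N+1}\Bigr)\check\Phi,\qquad
1\le\frac{\bar v_h}{\check v_h}=1+\frac1{a_h-1}\le1+\frac2{Nb_h}.
\end{equation}

We first bound the expected likelihood. Since $\Omega$ is linear in $\theta$, Jensen's inequality
gives $\E\log|\Omega|\le\log|\bar\Omega|$ and $\E\Omega^{-1}\succeq\bar\Omega^{-1}$. The formula
\[
x^\top\Omega^{-1}x=\min_y\bigl\{y^\top\Phi^{-1}y+(x-Ay)^\top D^{-1}(x-Ay)\bigr\}
\]
shows that $\Omega^{-1}$ is concave in $(\Phi^{-1},D^{-1})$. Hence
$\E\Omega^{-1}\preceq\check\Omega^{-1}$, and also
$\E\log|\Omega|\ge-\log|\E\Omega^{-1}|\ge\log|\check\Omega|$. From \eqref{eq:means} and
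$\log|\Omega|=\log|D|+\log|I+\Phi^{1/2}V^{-1}\Phi^{1/2}|$,
\[
\log|\bar\Omega|-\log|\check\Omega|\le\frac{2(K+1)}N+\frac{K(K+1)}N=\frac{2d_K}N .
\]
It follows that
\begin{equation}\label{eq:EL}
L(\bar\Omega)-2d_K/N\le\E_QL\le L(\check\Omega)+2d_K/N .
\end{equation}
It also follows that
$\E_Q\ell(\Omega,\bar\Omega)=\log|\bar\Omega|-\E\log|\Omega|\le2d_K/N$, which is
\eqref{eq:spread}.

We next compute the divergence from the prior. Put $\nu=K+2$, and let $\psi$ be the digamma
function. The formulas for Wishart and gamma divergences give
$2\KL(Q,\Pi_\rho)=P(\check\theta)+\kappa_\rho$, where
\begin{align*}
\kappa_\rho={}&\sum_{j=3}^{K+2}\Bigl\{\nu\log(\nu+N)-\nu-N
+2\log\frac{\Gamma(j/2)}{\Gamma((N+j)/2)}+N\psi\Bigl(\frac{N+j}2\Bigr)\Bigr\}\\
&+2\sum_h\bigl\{(a_h-2)\psi(a_h)-\log\Gamma(a_h)+2\log(2a_h)-a_h\bigr\}.
\end{align*}
By Stirling's formula and $\psi(x)=\log x+O(1/x)$, the $j$th term is
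$(\nu-j+1)\log N+2\log\Gamma(j/2)+O(\nu)$, and block $h$ contributes $\log a_h+O(1)$. This gives
the stated expansion.

Finally, \eqref{eq:means} and $N\ge K+4$ give
\[
P(\bar\theta)-P(\check\theta)\le\frac{(K+2)K(K+1)+8(K+1)}N\le2d_K .
\]
Together with \eqref{eq:EL}, this yields
$J_\rho(\bar\theta)-4d_K\le F(\rho,Q)-\kappa_\rho\le J_\rho(\check\theta)+2d_K$. As $Q$ varies,
$\check\theta$ takes every parameter value, which proves \eqref{eq:sandwich}.
\end{proof}

\subsection{Comparing two partitions}

The last lemma is a quantitative counterpart of the representation lemma of FLYC (Lemma~C.6),
which concerns two partitions that give exactly the same covariance.

\begin{lemma}[Stability across partitions]\label{lem:rank}
Let $\Omega=\Omega_\rho(\theta)=G+D$ and $\Omega'=\Omega_{\rho'}(\theta')=G'+D'$ for arbitrary
partitions $\rho$ and $\rho'$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Vert G-G'\Vert_F\le5\Vert\Omega-\Omega'\Vert_F$.
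\item If $\rho'$ has fewer communities than $\rho$, and $\err(\Omega)$ and $\err(\Omega')$ are
at most $\varepsilon\le1/24$, then $s(\theta)\le24\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order each community of $\rho$ cyclically. Let $y_j=e_j-e_{j^+}$ if variable $j$ has successor
$j^+$ in its community, and let $y_j=e_j$ if $j$ is in the background. Then
$\Omega y_j=D_{jj}y_j$. Define $y_j'$ from $\rho'$ in the same way. We have
$y_j'^\top y_j\in\{1,2\}$ and $y_j'^\top(\Omega'-\Omega)y_j=(D'_{jj}-D_{jj})y_j'^\top y_j$, so
\begin{equation}\label{eq:diag}
|D'_{jj}-D_{jj}|\le|y_j'^\top(\Omega'-\Omega)y_j| .
\end{equation}
The matrices with columns $y_j$ and $y_j'$ have operator norm at most $2$. Hence
$\Vert D-D'\Vert_F\le4\Vert\Omega-\Omega'\Vert_F$, which gives (a).

For (b), put $\delta=3\varepsilon\le1/8$, so that
$(1-\delta)\Omega\preceq\Omega'\preceq(1+\delta)\Omega$. By \eqref{eq:diag},
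\[
|D'_{jj}-D_{jj}|\le\delta\,(y_j^\top\Omega y_j\cdot y_j'^\top\Omega y_j')^{1/2}
\le3\delta\,(D_{jj}D'_{jj})^{1/2}.
\]
Therefore $D'\preceq D/(1-3\delta)$. The membership matrix $A'$ has fewer columns than $A$, so
some $x=D^{-1}Az$ with $z\ne0$ satisfies $A'^\top x=0$. For this $x$,
\[
x^\top\Omega x\le\frac{x^\top\Omega'x}{1-\delta}=\frac{x^\top D'x}{1-\delta}
\le\frac{x^\top Dx}{1-4\delta}\le(1+8\delta)\,x^\top Dx .
\]
Let $w=A^\top x=V^{-1}z$. Then $x^\top Dx=w^\top Vw$ and $x^\top Gx=w^\top\Phi w$, so
$w^\top\Phi w\le8\delta\,w^\top Vw$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

In the proofs of Theorems~\ref{thm:lower}, \ref{thm:upper}, and~\ref{thm:exact}, we work on the
event $\mathfrak E$ of Lemma~\ref{lem:noise} and take $n$ large. The hypotheses of these theorems
ensure that $u\le n$ and $M\le N-4$.

\subsection{Proof of Theorem~\ref{thm:lower}}

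\begin{proof}
Write $\varepsilon=\varepsilon_n$. The hypotheses give $\xi=o(\varepsilon)$ and
$d_M=o(N\varepsilon^2)$. Fix $\rho\in\Fam_K$, and let
\[
\mathcal B=\{\theta:\err\{\Omega_\rho(\theta)\}\le\eta\varepsilon\},\qquad
t=192\sqrt B\,\eta\varepsilon .
\]

\emph{Step 1: every point of $\mathcal B$ is nearly singular.}
Let $\theta\in\mathcal B$. By Lemma~\ref{lem:div}(a), $m_K\le2\eta^2\varepsilon^2<1/B$. Thus (L)
gives $K\ge1$ and $m_{K-1}\le2B\eta^2\varepsilon^2$. Some model with $K-1$ communities then has
$\ell\le3B\eta^2\varepsilon^2$, and hence error at most $4\sqrt B\,\eta\varepsilon$.
Lemma~\ref{lem:rank}(b) gives $s(\theta)\le t/2$.

\emph{Step 2: a rank-one shift lowers $J_\rho$.}
Let $\mathcal Z$ be a $1/2$-net of the unit sphere of $\mathbb R^K$ with $|\mathcal Z|\le5^K$.
For $z\in\mathcal Z$, put $w=V^{1/2}z$ and $\theta^z=(\Phi+tww^\top,v)$. Some $z\in\mathcal Z$
has inner product at least $7/8$ with a unit eigenvector of $V^{-1/2}\Phi V^{-1/2}$ for the
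eigenvalue $s(\theta)$. For this $z$,
\[
x:=w^\top\Phi^{-1}w\ge\frac1{2s(\theta)}\ge\frac1t .
\]
Write $\Omega=\Omega_\rho(\theta)$. Since $D\preceq\Omega\preceq2\Omega_*$, we have $v_h\le2B$
and $\Vert w\Vert^2\le2B/b_{\min}$. The Sherman--Morrison formula and the Cauchy--Schwarz
inequality give
\[
\tr\Phi^{-1}-\tr(\Phi+tww^\top)^{-1}=\frac{t\Vert\Phi^{-1}w\Vert^2}{1+tx}
\ge\frac{tx^2}{(1+tx)\Vert w\Vert^2}\ge\frac{b_{\min}\,x}{4B}.
\]
The shift raises $\log|\Phi|$ by $\log(1+tx)\le tx$. Recall that $cb_{\min}=N\varepsilon^3$ and
that $(2K+3)t=o(N\varepsilon^3)$. For any $0\le a\le2K+3$, the shift therefore lowers
$c\tr\Phi^{-1}+a\log|\Phi|$ by at least
\[
\frac{N\varepsilon^3x}{8B}\ge\frac{N\varepsilon^3}{8Bt}
=\frac{N\varepsilon^2}{1536B^{3/2}\eta}\ge3N\varepsilon^2 .
\]

The shift adds $t(Aw)(Aw)^\top$ to $\Omega$, and
$(Aw)^\top\Omega_*^{-1}Aw\le2w^\top V^{-1}w=2$. The shifted covariance thus has error at most
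$\eta\varepsilon+2t\le\varepsilon/2$. Both covariances have $0\le\ell\le\varepsilon^2/2$, so by
Lemma~\ref{lem:noise} the shift raises $NL$ by at most $N\varepsilon^2$. In total, it lowers
\begin{equation}\label{eq:escape}
NL+c\tr\Phi^{-1}+a\log|\Phi|
\end{equation}
by at least $2N\varepsilon^2$, and it leaves $v$ unchanged.

\emph{Step 3: the variational posterior.}
Take $a=K+2$. Then $J_\rho\ge\inf J_\rho+2N\varepsilon^2$ on $\mathcal B$, whereas
\eqref{eq:sandwich} gives $J_\rho(\widehat\theta)\le\inf J_\rho+6d_K$. Hence
$\widehat\theta\notin\mathcal B$, which is the first claim.

If $\err(\Omega)\le\eta\varepsilon/2$, then $\Omega\preceq2\Omega_*$ and
$\err(\widehat\Omega_\rho)\le\err(\Omega)+2\err(\Omega,\widehat\Omega_\rho)$. It follows that
$\err(\Omega,\widehat\Omega_\rho)\ge\eta\varepsilon/4$, and so
$\ell(\Omega,\widehat\Omega_\rho)\ge\eta^2\varepsilon^2/80$. The second claim now follows from
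\eqref{eq:spread} and Markov's inequality.

\emph{Step 4: the exact posterior.}
Let $\pi$ be the Lebesgue density of $\Pi_\rho(\cdot\mid X)$. Up to a function of $v$,
$-2\log\pi$ equals \eqref{eq:escape} with $a=2K+3$. On $\mathcal B$ we therefore have
\[
\pi(\theta)\le e^{-N\varepsilon^2}\sum_{z\in\mathcal Z}\pi(\theta^z).
\]
For fixed $z$ and $v$, the map $\theta\mapsto\theta^z$ translates $\Phi$, so each summand has
integral at most one. Integrating over $\mathcal B$ proves the third claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:G}}

\begin{proof}
Let $K=\lfloor(2/\gamma)\log n\rfloor$. At $K-1$ and at $K$, the right-hand side of \eqref{eq:G}
is $O(\log^3n)$. Put $\varepsilon=C(\log^3n/n)^{1/2}$ with $C$ large. By \eqref{eq:G} at $K-1$
and Lemma~\ref{lem:div}(a), some model with $K-1$ communities has error at most $\varepsilon$.
For the pair $(\rho,Q)$ at $K$, Markov's inequality gives $Q(\err\le\varepsilon)\ge1/2$.

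Where $\err\le\varepsilon$, we have $v_h/b_h\le\sigma^2$, and Lemma~\ref{lem:rank}(b) gives
$\lambda_{\min}(\Phi)\le24\varepsilon\sigma^2$. Let $E$ be the set on which this last inequality
holds. Then
\[
C\log^3n\ge\KL(Q,\Pi_\rho)\ge Q(E)\log\frac1{\Pi_\rho(E)}-\log2
\ge\frac12\log\frac1{\Pi_\rho(E)}-\log2,
\]
which is the first claim.

Under the inverse-Wishart prior, $c\tr\Phi^{-1}\sim\chi^2_{K(K+2)}$, as used in Lemma~C.8 of
FLYC. Markov's inequality applied to $\exp(c\tr\Phi^{-1}/4)$ gives
$\Pi_\rho(E)\le2^{K(K+2)/2}\exp\{-c/(96\varepsilon\sigma^2)\}$. Hence
$c/(\varepsilon\sigma^2)\le C\log^3n$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $R=Nf^2\log n$. The range of $c$ gives $f^2\ge(\log n)/n$, so $R\ge\alpha\log^2n$. Also
$c/f=Nf^2$ and $f^2\log n\to0$. We construct non-random numbers $H_K$ with
$|H_K-H_{K-1}|\le CR$ such that, for every fixed $\delta\in(0,1)$,
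\begin{equation}\label{eq:curves}
(1-\delta)N\ell(\widehat\Omega_K)-C_\delta R\le F_K-H_K\le(1+\delta)Nm_K+C_\delta R .
\end{equation}
Here $\widehat\Omega_K$ is the estimate for the best partition with $K$ communities. The $H_K$
may be of order $\log^3n$, but only their increments affect the search. This is what saves a
logarithm.

\emph{Step 1: the centering.}
Since $m_M\le B/n^2$, we can fix a model $G_\circ+D_\circ$ with $M$ communities and $\ell\le1/n$.
Let $\Lambda=\log|I+G_\circ/f|$, so that $0\le\Lambda\le C\log^2n$. With $\nu=K+2$, define
\[
H_K=\kappa_K+\nu\{K\log(f/c)+\Lambda\}.
\]
Then $H_K-H_{K-1}=O(\log^2n)$. By (B)(iii), also $\kappa_\rho-\kappa_K=O(\log^2n)$.

For a candidate covariance $\Omega=G+D$, let $T(\Omega)=\nu(\log|I+G/f|-\Lambda)$. On positive
semidefinite matrices, $G\mapsto\log|I+G/f|$ is $(1/f)$-Lipschitz in the nuclear norm, and
$G-G_\circ$ has rank at most $2M$. If $\ell(\Omega)\le B+2$, then Lemmas~\ref{lem:rank}(a)
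and~\ref{lem:div}(b) give
\begin{equation}\label{eq:T}
\begin{split}
|T(\Omega)|&\le\frac{C(\log n)^{3/2}}f\bigl\{\sqrt{\ell(\Omega)}+n^{-1/2}\bigr\}\\
&\le C\log n\,\bigl\{\sqrt{N\ell(\Omega)}+1\bigr\}\le\delta N\ell(\Omega)+C_\delta R .
\end{split}
\end{equation}
If $\ell(\Omega)>B+2$, then $T(\Omega)\ge-\nu\Lambda\ge-\delta N\ell(\Omega)$ for large $n$.
Since $N\xi^2\le C\log^2n$, Lemma~\ref{lem:noise} also gives
\begin{equation}\label{eq:noise}
N|L(\Omega)-\ell(\Omega)|\le\delta N\ell(\Omega)+C_\delta\log^2n .
\end{equation}

Let $\lambda_1,\ldots,\lambda_K$ be the nonzero eigenvalues of $G$. They are the eigenvalues of
$(A^\top A)^{1/2}\Phi(A^\top A)^{1/2}$. Hence $\sum_i\lambda_i^{-1}\le\tr\Phi^{-1}$ and
\begin{equation}\label{eq:logdet}
\kappa_K+\nu\log|\Phi/c|=H_K+T(\Omega)-\nu\sum_{i=1}^K\log(1+f/\lambda_i)
-\nu\sum_{h=1}^K\log b_h .
\end{equation}

\emph{Step 2: the lower bound in \eqref{eq:curves}.}
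We have $c/f\ge\alpha\log n\ge\nu/C$. With $x=f/\lambda_i$,
\[
c/\lambda_i-\nu\log(1+f/\lambda_i)\ge\nu\{x/C-\log(1+x)\}\ge-C'\nu .
\]
The last sum in \eqref{eq:logdet} is at most $K\log B$. Therefore
$\kappa_K+P(\theta)\ge H_K+T(\Omega)-C\log^2n$ for every $\theta$. Combine this with the lower
bounds on $T$, with \eqref{eq:noise}, and with the left inequality in \eqref{eq:sandwich}.
Rescaling $\delta$ gives the claim.

\emph{Step 3: the upper bound in \eqref{eq:curves}.}
Choose $\rho\in\Fam_K$ and $\theta=(\Phi,v)$ whose covariance $\Omega$ has
$\ell(\Omega)\le m_K+1/n$. The eigenvalues of $\Omega$, which include all the $v_h$, lie in
$[1/C,C]$. Let $\theta^+=(\Phi+fI,v)$, with covariance $\Omega^+$. Then
$\Vert\Omega^+-\Omega\Vert_F\le Bf\sqrt K$. The gradient of $\ell$ at $\Sigma$ is
$\Sigma^{-1}(\Sigma-\Omega_*)\Sigma^{-1}$. Integrating it along the segment from $\Omega$ to
$\Omega^+$ gives
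\[
\ell(\Omega^+)\le\ell(\Omega)+Cf\sqrt K\bigl\{\sqrt{\ell(\Omega)}+f\sqrt K\bigr\}.
\]
Thus $\ell(\Omega^+)\le B+2$ and $N\ell(\Omega^+)\le(1+\delta)Nm_K+C_\delta R$. Moreover,
$c\tr(\Phi+fI)^{-1}\le Kc/f\le CR$, so \eqref{eq:logdet} gives
$\kappa_K+P(\theta^+)\le H_K+T(\Omega^+)+CR$. The claim follows from \eqref{eq:T},
\eqref{eq:noise}, and the right inequality in \eqref{eq:sandwich}, again after rescaling $\delta$.

\emph{Step 4: the selected model.}
Take $\delta=1/(4B)$. For every $K$, \eqref{eq:curves} gives
\begin{equation}\label{eq:eachK}
\ell(\widehat\Omega_K)\le C(m_K+f^2\log n).
\end{equation}
Since $\ell(\widehat\Omega_K)\ge m_K$, it also gives, with (B)(i),
\[
F_{K+1}-F_K\le N\{(1+\delta)m_{K+1}-(1-\delta)m_K\}+CR\le-\frac{Nm_K}{2B}+CR .
\]
If $\widehat K<M$, the left-hand side is positive at $K=\widehat K$, so
$m_{\widehat K}\le Cf^2\log n$. If $\widehat K=M$, the same bound follows from $m_M\le B/n^2$.
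The bound on $\err(\widehat\Omega)$ now follows from \eqref{eq:eachK} and
Lemma~\ref{lem:div}(a).

For the last claim, we may assume that $A_nf^2\log n\to0$. By \eqref{eq:spread} and
$d_M/N\le Cf^2\log n$, we have $\ell(\Omega,\widehat\Omega)\le A_nf^2\log n$ outside a set of
$\widehat Q$-mass $C/A_n$. Any such $\Omega$ satisfies
$\Vert\Omega-\widehat\Omega\Vert_F\le Cf\sqrt{A_n\log n}$, and the triangle inequality completes
the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\emph{Step 1: Assumption (B).}
Let $\Phi_*$ be the true factor covariance. Let $\Omega_K$ be the block-diagonal matrix that
agrees with $\Omega_*$ on the variables of the first $K$ communities and equals $\bar v_KI$ on
the other variables, where $\bar v_K$ is their average variance. It belongs to the candidate with
$K$ communities. Since $\tr\Phi_*$ is bounded, $\Omega_*$ and all $\Omega_K$ have eigenvalues in
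$[1,C]$. Parts (ii) and (iii) of (B) follow.

Suppose that $\Omega\succ0$ is block diagonal in the same way, with a scalar second block. Then
$\tr(\Omega^{-1}\Omega_*)=\tr(\Omega^{-1}\Omega_K)$, and hence
\begin{equation}\label{eq:pyth}
\ell(\Omega)=\ell(\Omega_K)+\ell(\Omega_K,\Omega).
\end{equation}
This applies to every covariance of the candidate and also to $\Omega_{K-1}$. By
Lemma~\ref{lem:div}(b),
\[
m_K=\ell(\Omega_K)\asymp\Vert\Omega_*-\Omega_K\Vert_F^2,\qquad
m_{K-1}-m_K\asymp\Vert\Omega_K-\Omega_{K-1}\Vert_F^2 .
\]
Both $\Phi_{*,1K}$ and $\phi_K$ occur as off-diagonal entries of $\Omega_*-\Omega_{K-1}$ and of
$\Omega_K-\Omega_{K-1}$. In the other direction, replacing $\bar v_K$ by $1$ shows that
\[
\Vert\Omega_*-\Omega_K\Vert_F^2\le b^2\sum_{\max(g,h)>K}\Phi_{*,gh}^2 .
\]
If $r>0$, then $\Phi_{*,1K}^2\asymp\phi_K$ and $\Phi_{*,gh}^2\le\phi_g\phi_h$. So
$m_{K-1}\asymp\phi_K$ for $K\le M+1$, and $m_{K-1}-m_K\asymp\phi_K$ for $K\le M$. If $r=0$, the
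same holds with $\phi_K^2$. This proves (B)(i).

\emph{Step 2: notation for part (a).}
Put $\tau=b(b-1)t^2=\{b(b-1)\}^{1/3}f^2$. Then $c/t=N\tau\asymp n^{1/3}$ and
$\phi_{K_1}\asymp t$. Let $\mathcal K$ be the set of $K\le3K_1$ with $m_K\le Cf^2\log n$, for the
constant $C$ of Theorem~\ref{thm:upper}. We have $3K_1<M$, and every $K\in\mathcal K$ satisfies
$K\ge2K_1-O(\log\log n)$. In Steps 3 and 4, all estimates are uniform over $K\in\mathcal K$,
unmarked sums run over $K_1<h\le K$, and $k=K-K_1\asymp\log n$.

The terms $\kappa_\rho$ and $d_K$ are $O(\log^3n)=o(N\tau)$. By Lemma~\ref{lem:noise},
$N|L-\ell|=o(N\tau)$ wherever $\ell=O(f^2\log n)$. Finally, $\log\lambda\ge\log f-f/\lambda$
gives, for every parameter with $K\le M$,
\begin{equation}\label{eq:Plower}
P(\theta)\ge\{c-(K+2)f\}\tr\Phi^{-1}-C\log^3n=\{1-o(1)\}\,c\tr\Phi^{-1}-C\log^3n .
\end{equation}

\emph{Step 3: an upper bound on $F_K$.}
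Start from the parameter of $\Omega_K$. For $K_1<h\le K$, add $t$ to $\Phi_{hh}$ and subtract $t$
from $v_h$. This adds $t$ to $kb(b-1)$ off-diagonal entries of the covariance and changes nothing
else. Since $\Omega_K\succeq I$, the new covariance $\Omega$ has
$\ell(\Omega_K,\Omega)\le\{1/2+o(1)\}k\tau$. Since $\Phi_*\succeq(1-r)\diag(\phi_h)$,
\[
c\tr\Phi^{-1}\le\frac c{1-r}\sum_{h\le K_1}\frac1{\phi_h}+\frac{kc}t=N\tau\{k+O(1)\}.
\]
The other terms of $P$ are at most $C\log^2n$. By \eqref{eq:sandwich} and \eqref{eq:pyth},
\begin{equation}\label{eq:Fup}
\frac{F_K-Nm_K}{N\tau}\le\frac32k+o(\log n).
\end{equation}

\emph{Step 4: a matching lower bound.}
Let $\Phi$ now be the fitted mean factor covariance with $K$ communities. Put $y_h=\Phi_{hh}/t$
and $q=\err(\Omega_K,\widehat\Omega_K)^2/\tau$. By \eqref{eq:eachK} and \eqref{eq:pyth},
$q=O(\log n)$ and
\begin{equation}\label{eq:ellhat}
\ell(\widehat\Omega_K)=m_K+\tau\{q/2+o(\log n)\}.
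\end{equation}
Comparing \eqref{eq:sandwich} and \eqref{eq:Plower} with \eqref{eq:Fup} shows that
$c\tr\Phi^{-1}=O(N\tau\log n)$. Using $(\Phi^{-1})_{hh}\ge1/\Phi_{hh}$, we then obtain
\begin{equation}\label{eq:Flow}
\frac{F_K-Nm_K}{N\tau}\ge\frac q2+\sum\frac1{y_h}-o(\log n).
\end{equation}

Let $\mathcal I$ be the set of variables in communities $K_1+1,\ldots,K$. For any $\Sigma\succ0$
and symmetric $E$,
\[
\Vert E_{\mathcal{II}}\Vert_F\le\Vert\Sigma_{\mathcal{II}}\Vert_{\op}\,
\Vert\Sigma^{-1/2}E\Sigma^{-1/2}\Vert_F .
\]
Apply this with $\Sigma=\Omega_K$, for which $\Vert\Sigma_{\mathcal{II}}\Vert_{\op}=1+O(t)$, and
$E=\widehat\Omega_K-\Omega_K$. Keeping only the off-diagonal entries within communities gives
\[
q\ge\{1-O(t)\}\sum(y_h-\phi_h/t)^2 .
\]
Since $\sum(\phi_h/t)^2=O(1)$ and $q=O(\log n)$, the quantity $\Delta=q-\sum y_h^2$ is at least
$-o(\log n)$. For $y>0$,
\[
\frac{y^2}2+\frac1y-\frac32=\frac{(y-1)^2(y+2)}{2y}\ge\frac{(y-1)^2}2 .
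\]
The right-hand side of \eqref{eq:Flow} is therefore at least
$\frac32k+\frac12\Delta+\frac12\sum(y_h-1)^2-o(\log n)$. Comparison with \eqref{eq:Fup} shows
that $\Delta=o(\log n)$ and that
\begin{equation}\label{eq:three}
\sum(y_h-1)^2=o(\log n),\qquad q=k+o(\log n),\qquad
\frac{F_K}{N\tau}=\frac{m_K}\tau+\frac32k+o(\log n).
\end{equation}

\emph{Step 5: the stopping point.}
We have $m_K=O(\tau)$ for $K\ge2K_1$. For any fixed $\delta\in(0,1)$, \eqref{eq:three} thus gives
$F_{\lfloor(2+\delta)K_1\rfloor}>F_{2K_1}$, so $\widehat K<\lfloor(2+\delta)K_1\rfloor$. By
Theorem~\ref{thm:upper}, both $\widehat K$ and $\widehat K+1$ then belong to $\mathcal K$. Hence
$\widehat K=\{2+o(1)\}K_1$.

The inequality $F_{\widehat K+1}>F_{\widehat K}$ and \eqref{eq:three} give
$m_{\widehat K}-m_{\widehat K+1}=o(\tau\log n)$, and so $m_{\widehat K}=o(\tau\log n)$ by (B)(i).
Inserting this in \eqref{eq:ellhat}, we obtain
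\[
\err(\widehat\Omega)^2=\{2+o(1)\}\,\ell(\widehat\Omega)=\{1+o(1)\}\,\tau K_1 .
\]
Since $K_1\sim(\log n)/(3\gamma)$, this and the first statement of \eqref{eq:three} prove (a).

\emph{Step 6: part (b).}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $\delta=1/(4B)$. By
\eqref{eq:sandwich}, \eqref{eq:noise}, and \eqref{eq:Plower},
\[
F_K\ge(1-\delta)N\ell(\widehat\Omega_K)-C\log^3n\qquad(K\le M).
\]
For $K\le K_1$, the parameter of $\Omega_K$ has $c\tr\Phi^{-1}\le C/\phi_{K_1}\le CNf^2$, so
$F_K\le(1+\delta)Nm_K+CNf^2$.

If $\widehat K\ge K_1$, then $F_{\widehat K}\le F_{K_1}\le CNf^2$, because $m_{K_1}\asymp f^2$.
If $\widehat K<K_1$, the two bounds, (B)(i), and $F_{\widehat K+1}>F_{\widehat K}$ give
$m_{\widehat K}\le Cf^2$, and again $F_{\widehat K}\le CNf^2$. In both cases
$\ell(\widehat\Omega)\le Cf^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

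\begin{proof}
For $c=(\log^3n/n)^{1/2}$ we have $f\asymp\sqrt{(\log n)/n}$, so the upper bound is a case of
Theorem~\ref{thm:upper}.

For the lower bound, take Example~\ref{ex:geom} with $r=1/2$ and $\phi=1$. Let
$k=\lfloor(\log n)/(4\gamma)\rfloor$ and $d=\binom{k-1}2\asymp\log^2n$. For $\omega\in\{0,1\}^d$
and a constant $a\in(0,1)$, put
\[
\Phi^\omega=\Phi_*+\frac a{\sqrt n}\sum_{2\le g<h\le k}\omega_{gh}(e_ge_h^\top+e_he_g^\top).
\]
The perturbation is supported on the first $k$ coordinates and has operator norm at most
$k/\sqrt n=o(\phi_k)$. Since $\Phi_*\succeq\frac12\diag(\phi_h)$, we have $\Phi^\omega\succ0$.
For $r>0$, Step~1 of the preceding proof used only positive definiteness, the diagonal, and the
first row of the factor covariance. The corresponding covariances $\Omega^\omega$ therefore
satisfy (B) with a common $B$, and their eigenvalues lie in $[1,C]$.

We have $\Vert\Omega^\omega-\Omega^{\omega'}\Vert_F^2=2b^2a^2\Vert\omega-\omega'\Vert_1/n$. By
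Lemma~\ref{lem:div}(b), the Kullback--Leibler divergence between any two of the $n$-sample laws
is at most $Ca^2d$. The Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov2009} provides at
least $2^{d/8}$ vectors $\omega$ at pairwise Hamming distance at least $d/8$. By Fano's
inequality, every rule for choosing among them has maximal error probability at least
\[
1-\frac{Ca^2d+\log2}{(d/8)\log2},
\]
which exceeds $1/2$ for small $a$ and large $n$. Apply this to the rule that picks the covariance
nearest to $\widetilde\Omega$ in Frobenius norm. For some $\omega$, with probability at least
$1/2$ under $\Omega^\omega$,
\[
\Vert\widetilde\Omega-\Omega^\omega\Vert_F\ge\frac{ab}4\sqrt{d/n}.
\]
Since $\err(\Omega^\omega,\widetilde\Omega)\ge\Vert\widetilde\Omega-\Omega^\omega\Vert_F/C$, the
theorem follows.
\end{proof}

\end{document}
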